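\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,hyperref}
\usepackage[scale=0.7]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\oW}{\overline{W}}
\newcommand{\word}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[$S$-Optimization over Automatic Sets]{Beyond Modular Constraints:
{\small A Dichotomy for $S$-linear programs over automatic sets in fixed dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $S$-optimization, introduced by De Loera, La Haye, Oliveros and
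Rold\'an-Pensado, the variables range over a prescribed set $S$. Their
algorithms need an oracle for small problems over $S$, and they left open the
construction of oracles beyond mixed-integer sets and differences of lattices.
We study this question for all sets $A\subseteq\N^d$ that a finite automaton
recognizes from base-$b$ digits. The problems are bounded integer linear
programs in fixed dimension, in which blocks of variables must lie in a fixed
such set $A$ or in its complement.

Our first result is a dichotomy. We define a geometric property of $A$, called
fullness, and a positive integer $\nu(A)$. If $A$ is full and $\nu(A)$ is $1$ or
a prime power, the programs can be solved in randomized polynomial time in every
fixed dimension. In every other case there is a fixed dimension in which they
cannot, assuming the randomized Exponential Time Hypothesis. If $A$ is not full,
feasibility is NP-complete in some fixed dimension. For example, constraints on
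binary digit sums modulo any one of $2,3,4,5$ are tractable, while under the same
hypothesis constraints modulo $6$ are not.

Our second result is the tool behind the new oracles, a use of Barvinok's
generating functions in prime characteristic. It applies to domains whose Helly
number is infinite.
\end{abstract}

\maketitle

\section{Introduction}

Integer programming is NP-hard, but Lenstra \cite{Lenstra} solved it in
polynomial time for any fixed number of variables, and Barvinok \cite{Barvinok}
showed how to count the solutions. Both theorems survive the addition of a fixed
number of congruences and incongruences. Such constraints are the leading
examples in the theory of \emph{$S$-optimization} of De Loera, La Haye, Oliveros
and Rold\'an-Pensado \cite{DLOR}, where the variables take values in a
prescribed set $S$. When the Helly number $h(S)$ is finite, their sampling
algorithms reduce large or uncertain convex problems over $S$ to small ones,
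which are passed to an oracle. They note that oracles exist for mixed-integer
sets and, with linear constraints in fixed dimension, for a lattice with finitely
many sublattices removed. They end by pointing to the need for others.

A fixed congruence can be checked by a finite automaton that reads the digits of
the variables. Automata can also test digit sums modulo $m$, forbidden digits,
bitwise operations, and whether a number is a power of the base. The sets they
recognize are called \emph{automatic}; these are exactly the sets definable in
B\"uchi arithmetic \cite{BHMV}. The existential fragment of that theory is
NP-complete \cite{GHW}, but there the number of variables is part of the input.
In fixed dimension, Lenstra's theorem has been extended to convex semialgebraic
constraints \cite{KP} and to one alternation of quantifiers \cite{Kannan}, while
two alternations are hard \cite{NP}. We know of no earlier classification of the
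digit constraints to which it extends.

\noindent This paper makes two contributions.

\subsection*{A dichotomy for constraints on digits}
Fix a base $b\ge2$, let $\N=\{0,1,\dots\}$ and let $\Sigma=\{0,\dots,b-1\}^d$.
Words are written with the least significant digit first, so the \emph{value} of
$w=w_0\cdots w_{\ell-1}\in\Sigma^*$ is $[w]=\sum_i b^iw_i\in\N^d$. For an integer
vector $x\in[0,b^\ell)^d$, let $\word{x}_\ell$ be the word of length $\ell$ with
value $x$. A set $A\subseteq\N^d$ is \emph{automatic} if $\{w:[w]\in A\}$ is a
regular language. We always assume $\emptyset\ne A\neq\N^d$. For fixed $A$ and
$k$ we consider the following $S$-linear feasibility problem.
\begin{quote}
$\IP_k(A)$: given a rational polytope $P$ by inequalities written in binary,
decide whether $P$ contains a point of
$S=A^k\times(\N^d\setminus A)^k\times\Z^k$.
\end{quote}
An algorithm for this problem also finds a point of $P\cap S$ that minimizes a
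linear function, by bisection. A fixed number of continuous variables can be
added, since they can be projected out.

Some of our lower bounds use the randomized Exponential Time Hypothesis (rETH).
We need only the following consequence of it \cite{IPZ}: no bounded-error
algorithm decides in time $2^{o(n)}$ whether a 3-CNF formula with at most $n$
variables and at most $n$ clauses is satisfiable. We begin with a special case.
Let $s_b(x)$ be the sum of the digits of $x$.

\begin{coro}\label{cor:digits}
Fix $m\ge2$, let $A=\{x\in\N:s_b(x)\equiv0\bmod m\}$, and put
$\nu=m/\gcd(m,b-1)$. If $\nu$ is $1$ or a prime power, then $\IP_k(A)$ can be
solved in randomized polynomial time for every fixed $k$. Otherwise, assuming
rETH, this fails for some fixed $k$.
\end{coro}

The general criterion is read off from the \emph{syntactic monoid} $M$ of $A$.
This is the quotient of $\Sigma^*$ that identifies $u$ and $v$ when
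$[sut]\in A\Leftrightarrow[svt]\in A$ for all words $s,t$. It is finite, and
$\mu\colon\Sigma^*\to M$ denotes the quotient map.

\begin{definition}\label{def:main}
Let $e\in M$ be an idempotent. Let $G_e$ be the group of units of the monoid
$eMe$, and put $W_e=\mu^{-1}(G_e)$.
\begin{enumerate}
\item Let $V_e\subseteq\R^d$ be the span of the vectors $[u]-[v]$, where
$u,v\in W_e$ have equal length. Let $\oW_e$ be the set of words $w$ such that
$[w]-[u]\in V_e$ for some $u\in W_e$ of the same length. We call $e$ \emph{full}
if $e\mu(w)e\in G_e$ for all $w\in\oW_e$.
\item Let $N_e$ be the smallest normal subgroup of $G_e$ for which there is an
integer $q\ge1$ such that
\begin{equation}\label{eq:period}
u,v\in W_e,\quad |u|=|v|,\quad [u]\equiv[v]\bmod q
\quad\Longrightarrow\quad \mu(u)N_e=\mu(v)N_e .
\end{equation}
\end{enumerate}
We call $A$ \emph{full} if every idempotent is full, and we put
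$\nu(A)=\prod_e|N_e|$.
\end{definition}

The group $N_e$ exists because the normal subgroups with property
\eqref{eq:period} are closed under intersection. Informally, fullness says that
the values of the words in $W_e$ fill out an affine subspace instead of forming
a Cantor set in it. The group $N_e$ is the part of $G_e$ that ordinary
congruences do not explain.

\begin{theorem}\label{thm:main}
Let $A\subseteq\N^d$ be a fixed automatic set.
\begin{enumerate}
\item If $A$ is full and $\nu(A)=1$, then $\IP_k(A)$ is in $\mathrm P$ for every
fixed $k$.
\item If $A$ is full and $\nu(A)$ is a prime power, then $\IP_k(A)$ is in
$\mathrm{RP}$ for every fixed $k$.
\item If $A$ is full and $\nu(A)$ has two distinct prime factors, then for some
$k$ the satisfiability of 3-CNF formulas with at most $n$ variables and at most
$n$ clauses reduces to $\IP_k(A)$ in time $2^{O(\sqrt n\log n)}$.
\item If $A$ is not full, or some $N_e$ is not solvable, then $\IP_k(A)$ is
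NP-complete for some $k$.
\end{enumerate}
Thus, assuming rETH, all the problems $\IP_k(A)$ have randomized polynomial-time
algorithms if and only if $A$ is full and $\nu(A)$ is $1$ or a prime power.
\end{theorem}

\begin{example}
In Corollary \ref{cor:digits} the monoid is the group $\Z/m\Z$, so $A$ is full.
The digit sum is periodic modulo $b-1$. Conversely, suppose it has period $q$
modulo $m'$. Then $s_b(b^j-q)\equiv s_b(b^j)=1\bmod m'$ for all large $j$. The
left side grows by $b-1$ with each increase of $j$, so $m'\mid b-1$. Hence $N_e$
is generated by $b-1$, and the corollary follows from Theorem \ref{thm:main}.
\end{example}

\begin{example}
Let $A$ be the set of numbers with no decimal digit $7$, or the graph in $\N^3$
of bitwise exclusive or. In both cases $M=\{1,0\}$ and $V_1=\R^d$, so every word
is in $\oW_1$ and $A$ is not full. These constraints give NP-complete problems
in fixed dimension. For the powers of $2$, the idempotents are $1$ and $0$, both
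groups are trivial, and $V_1=0$. So part (1) applies.
\end{example}

\subsection*{Barvinok's algorithm modulo a prime}
Part (2) rests on a result that does not mention digits.

\begin{theorem}\label{thm:modp}
Fix a prime $p$ and integers $n,D$. For rational polytopes
$P_1,\dots,P_s\subseteq\R^n\times\R^D$, where $s$ is part of the input, put
\[
F(x)=\sum_{i=1}^s\#\{t\in\Z^D:(x,t)\in P_i\}.
\]
Deciding whether $F(x)\not\equiv0\bmod p$ for some $x\in\Z^n$ is in
$\mathrm{RP}$.
\end{theorem}

Applying this to $1+(p-1)F^{p-1}$, one can also decide whether
$F(x)\equiv0\bmod p$ at some integer point of a given polytope. The same question
for $F(x)=0$ is NP-hard already when $n=D=1$, because it contains the problem of
simultaneous incongruences \cite{SM}.

\begin{example}
The resulting oracles cover domains that have no Helly theorem. Let $A$ be the
set of numbers with odd binary digit sum, which falls under part (2). For
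$0\le y<2^K$ and $0\le a\le2^K$, the number
\[
s_2(2^K+y-a)+s_2(2^{K+1}+y-a)
\]
is odd exactly when $y<a$. Concatenate such blocks of digits for several values
of $a$. For any $Z\subseteq\{0,\dots,2^K-1\}$, this gives integers $\alpha,\beta$
such that $\alpha y+\beta\in A\Leftrightarrow y\in Z$ on this range. Take
$Z=\{i+ri^2:0\le i<r\}$ and $y=i+rj$. We obtain a parallelogram that meets
$A\times\Z^2$ in exactly $r$ points, all on a parabola. Hence
$h(A\times\Z^2)=\infty$.
\end{example}

\section{A Barvinok-Style Algorithm for \texorpdfstring{$S$}{S}-linear programs}

We use Barvinok's theorem in the following form.

\begin{theorem}[{\cite[Theorem 4.4]{BP}}]\label{thm:barvinok}
For fixed $n$ there is a polynomial-time algorithm which, given a rational
polytope $P\subseteq\R^n$, computes an expression
\[
\sum_{x\in P\cap\Z^n}\mathbf z^x=\sum_j\pm
\frac{\mathbf z^{a_j}}{(1-\mathbf z^{c_{j1}})\cdots(1-\mathbf z^{c_{jn}})},
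\]
where $a_j\in\Z^n$ and $c_{j1},\dots,c_{jn}$ is a basis of $\Z^n$ for each $j$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:modp}]
Let $\Phi(\mathbf z,\mathbf u)$ be the sum of the generating functions of the
$P_i$, with $\mathbf z$ recording $x$ and $\mathbf u$ recording $t$. We must
decide whether $\Phi(\mathbf z,\mathbf 1)=\sum_xF(x)\mathbf z^x$ is nonzero over
$\F_p$. Theorem \ref{thm:barvinok} writes $\Phi$ as a sum of polynomially many
fractions. Each factor of a denominator has the form
$1-\mathbf z^c\mathbf u^{c'}$ with $(c,c')$ primitive. This identity remains
true over $\F_p$: after clearing denominators it has integer coefficients, and no
denominator vanishes modulo $p$.

Construct a field $\F$ with $p^K$ elements, where $K\ge D$; this takes time
polynomial in $K$ \cite{Shoup}. Choose $\lambda_1,\dots,\lambda_D\in\F$ linearly
independent over $\F_p$, and draw $\mathbf z\in(\F^*)^n$ uniformly. If
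$\mathbf z^c=1$ for one of the nonzero vectors $c$ above, answer no. Otherwise
substitute $u_j=1+\lambda_j\tau\in\F[[\tau]]$. A factor with $c\ne0$ becomes a
unit. A factor with $c=0$ becomes
\[
-\Bigl(\sum_jc'_j\lambda_j\Bigr)\tau+O(\tau^2).
\]
Its linear coefficient is nonzero, because $c'$ is primitive and so is not
divisible by $p$. Thus every fraction has a pole of order at most $n+D$. Its
constant term can be computed from power series truncated at order $n+D+2$, using
repeated squaring. The constant terms add up to $\Phi(\mathbf z,\mathbf 1)$.
Answer yes if this value is nonzero, and no otherwise.

A positive answer is always correct. All exponents have polynomial bit length,
so by the Schwartz--Zippel lemma \cite{Schwartz} a polynomially large $K$ makes
the probability of a wrong negative answer less than $1/2$.
\end{proof}

It remains to express membership in $A$ by a function of this kind.

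\begin{definition}
A function $F\colon\Sigma^*\to\Z$ is \emph{short} if there are a constant $D$ and
an algorithm which, in time polynomial in $\ell$, lists rational polytopes
$P_i\subseteq\R^d\times\R^D$ such that
$F(w)=\sum_i\#\{t\in\Z^D:([w],t)\in P_i\}$ for all $w\in\Sigma^\ell$. It is
\emph{$p$-short} if it is congruent modulo $p$ to a short function. We apply
these terms to a language through its indicator function.
\end{definition}

Both classes are closed under sums and products, and under the operations
\[
w\mapsto F(swt)\quad(s,t\text{ fixed}),\qquad
w\mapsto\sum_{w=uv}F(u)F'(v).
\]
For products, take fibre products of the polytopes. For the last operation, treat
each value $j$ of $|u|$ separately, and add integer vectors $x',x''$ with
$[w]=x'+b^jx''$ and $0\le x'\le b^j-1$. In particular, we may intersect
languages, take disjoint unions, and concatenate when the factorization is
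unique.

Two elements $a,a'\in M$ are \emph{$\J$-equivalent} if $MaM=Ma'M$. We use three
standard facts about finite monoids \cite[Chapter 1]{Steinberg}.
\begin{enumerate}
\item[(M1)] If $ua$ is $\J$-equivalent to $a$, then $xua=a$ for some $x\in M$.
The symmetric statement holds for $au$.
\item[(M2)] If $e$ is idempotent, then $G_e$ is the set of elements of $eMe$ that
are $\J$-equivalent to $e$.
\item[(M3)] A $\J$-class that contains $a$, $a'$ and $aa'$ contains an
idempotent.
\end{enumerate}

\begin{lemma}\label{lem:short}
Let $A$ be full. If every $N_e$ is a $p$-group, then $\mu^{-1}(m)$ is $p$-short
for each $m\in M$. If every $N_e$ is trivial, these languages are short.
\end{lemma}

\begin{proof}
We prove both statements at once; for the first, read ``$p$-short'' for
``short''. Let $J$ be the $\J$-class of $m$. Call a word $w$ \emph{high} if
$M\mu(w)M\supsetneq MmM$. By induction we may assume that the fibres of $\mu$
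consisting of high words are short. Factors of high words are high. A factor of a
word in $\mu^{-1}(J)$ is either high or in $\mu^{-1}(J)$.

If $w$ is not high, its \emph{head} is the image under $\mu$ of its shortest
prefix that is not high. Its \emph{tail} is defined in the same way with
suffixes. The words with a given head $a$ form a short language. Indeed, if the
empty word is not high then every head is $1$. Otherwise these are the words
$u\sigma v$ with $u$ high, $\sigma\in\Sigma$ and $\mu(u\sigma)=a$, and this
factorization is unique. The same holds for tails.

Suppose that $J$ contains no idempotent. By (M3), $\mu(w)=m$ if and only if
$w=u\sigma v$, where $u,v$ are high, $\mu(u\sigma)\in J$ and
$\mu(u)\mu(\sigma)\mu(v)=m$. The factorization is unique, so $\mu^{-1}(m)$ is
short. From now on let $e\in J$ be an idempotent, and fix a word $z$ with
$\mu(z)=e$.

\smallskip\noindent\emph{Reduction to $W_e$.}
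For each $a\in J$ choose words $s_a,t_a$ with $\mu(s_a)\in eM$, $\mu(t_a)\in Me$
and $\mu(s_a)a\mu(t_a)=e$. By (M1) there are $x_a,y_a\in M$ with
$x_a\mu(s_a)a=a=a\mu(t_a)y_a$. If $w$ has head $a\in J$ and tail $a'\in J$, then
\[
\mu(w)=x_a\,\mu(s_awt_{a'})\,y_{a'} .
\]
By (M2), therefore, $\mu(w)=m$ if and only if the head $a$ and the tail $a'$ lie
in $J$ and $\mu(s_awt_{a'})$ is an element $g\in G_e$ with $x_agy_{a'}=m$. The
word $s_awt_{a'}$ has its image in $eMe$. Since $e$ is full, it belongs to $W_e$
exactly when it belongs to $\oW_e$. The language $\oW_e$ is short: given $\ell$,
dynamic programming finds a word $u\in W_e$ of length $\ell$ if there is one, and
$[w]-[u]\in V_e$ is a system of linear equations. So it suffices to find, for
each $g\in G_e$, a short function that agrees \emph{on $W_e$} with the indicator
of $\mu(w)=g$.

\smallskip\noindent\emph{A product formula.}
Let $w\in W_e$ and let $v$ be a suffix of $w$. Then $\mu(vz)\in J$. Let $a(v)$ be
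the head of $vz$, and put $\hat v=s_{a(v)}vz$. As above,
$\mu(vz)=x_{a(v)}\mu(\hat v)$ and $\hat v\in W_e$. Fix coset representatives for
$N_e$ in $G_e$, and let $r(v)$ be the representative of $\mu(\hat v)N_e$. By
\eqref{eq:period}, $r(v)$ depends only on $|v|$, $a(v)$ and $[v]\bmod q$. It can
be computed from these data by dynamic programming.

If $\sigma v$ is also a suffix of $w$, where $\sigma\in\Sigma$, put
\[
n(\sigma v)=r(\sigma v)^{-1}\,\mu(s_{a(\sigma v)}\sigma)\,x_{a(v)}\,r(v).
\]
Then
$r(\sigma v)^{-1}\mu(\widehat{\sigma v})=n(\sigma v)\,r(v)^{-1}\mu(\hat v)$,
and in particular $n(\sigma v)\in N_e$. Extend $r$ and $n$ to all words by the
same rules, using the value $e$ when a rule does not apply or does not give an
element of $G_e$ or $N_e$, respectively. For each length these functions depend
only on heads, residues and the first letter. Hence their level sets are short.
If $w=v_0,v_1,\dots,v_{\ell-1}$ are the nonempty suffixes of $w$ in order, then
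\[
\mu(w)=x_{a(w)}\,r(w)\;n(v_0)n(v_1)\cdots n(v_{\ell-1})\;c
\]
for a constant $c\in N_e$. If $N_e$ is trivial, we are done.

\smallskip\noindent\emph{Expanding the product.}
If $N_e$ is a $p$-group, the augmentation ideal $I$ of $\F_p[N_e]$ is nilpotent,
say $I^C=0$. In this algebra,
\[
n(v_0)\cdots n(v_{\ell-1})=\sum_{j<C}\ \sum_{i_1<\dots<i_j}
\bigl(n(v_{i_1})-1\bigr)\cdots\bigl(n(v_{i_j})-1\bigr).
\]
The coefficient of $g'\in N_e$ on the left indicates whether the product equals
$g'$. The coefficient on the right is obtained from the level sets of $n$ by a
bounded number of the operations listed before the lemma. So it is $p$-short.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (1) and (2)]
Choose $\ell$, polynomial in the input size, such that all coordinates on $P$ are
smaller than $b^\ell$. The sets $A$ and $\N^d\setminus A$ correspond to unions of
fibres of $\mu$. Multiply the $2k$ expressions given by Lemma \ref{lem:short},
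and intersect each polytope with the constraints of $P$ and with the
nonnegativity constraints on the $2k$ blocks. This gives a function $F$ as in
Theorem \ref{thm:modp}, in fixed dimension. In case (1), $F$ is the indicator of
$P\cap S$, and we run Lenstra's algorithm on each polytope. In case (2), $F$ is
congruent to this indicator modulo $p$, and Theorem \ref{thm:modp} applies.
\end{proof}

Induction on $\J$-classes is a classical method in automata theory. So is the
description of products in a $p$-group by polynomials of bounded degree; see
\cite{BST}. Subgroups similar to $N_e$ are used by M\"ullner \cite{Mullner} and
by Byszewski, Konieczny and M\"ullner \cite{BKM} to separate the structured and
pseudorandom parts of an automatic sequence.

\section{A set-cover reduction for sets that are not full}

We first set up what is common to all the lower bounds. We write $\|\cdot\|$ for
the maximum norm, $\T=\R/\Z$, and $\|\cdot\|_\T$ for the distance to the nearest
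integer. Fix $\omega\ge1$ such that $a^\omega$ is idempotent for all $a\in M$.

\begin{definition}
A \emph{program} of size $\ell$ on $\{0,\dots,Y-1\}$ is a function
$E(y)=\mu(\word{ya+a'}_\ell)$, where $a,a'\in\Z^d$ and $ya+a'\in[0,b^\ell)^d$ for
$0\le y<Y$.
\end{definition}

Constants are programs. A product of programs is a program, by concatenation, and
the sizes add. If a program takes values in a group $G_e$, its inverse is the
program $E^{2\omega-1}$.

\begin{lemma}\label{lem:encode}
For some $k$ the following problem reduces to $\IP_k(A)$ in polynomial time.
Given programs $E_1,E_2$ with their sizes in unary, sets $M_1,M_2\subseteq M$,
and rationals $\alpha,\beta,\eta$, decide whether some integer $0\le y<Y$
satisfies $E_1(y)\in M_1$, $E_2(y)\in M_2$ and $\|\alpha y-\beta\|_\T\le\eta$.
\end{lemma}

\begin{proof}
There is a fixed finite list of pairs $(s,t)$ such that $\mu(w)$ is determined by
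which of the vectors $x=[swt]$ lie in $A$. For $w=\word{ya+a'}_\ell$, each such
$x$ is an affine function of $y$. Choose $U$ so that $[0,U]^d$ contains all these
vectors and meets both $A$ and its complement. For each $x$ introduce
$x'\in A$ and $x''\in\N^d\setminus A$ in this box, and $\epsilon\in\{0,1\}$, with
\[
\|x-x'\|\le(1-\epsilon)U,\qquad \|x-x''\|\le\epsilon U .
\]
These constraints are satisfiable exactly when $\epsilon$ is the indicator of
$x\in A$. Each unwanted pattern of the $\epsilon$'s is excluded by one linear
inequality. The last condition needs one more integer variable.
\end{proof}

Let $e$ be an idempotent that is the image of a nonempty word. For a nonempty
word $w$ put $\xi_w=[w]/(b^{|w|}-1)\in[0,1]^d$; all powers of $w$ give the same
vector. The set $\oW_e$ is closed under concatenation. Comparing $u^{|v|}$ with
$v^{|u|}$ gives
\begin{equation}\label{eq:xi}
\xi_u-\xi_v\in V_e\qquad\text{for nonempty }u,v\in\oW_e .
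\end{equation}

Call a coordinate \emph{active} if it does not vanish identically on $V_e$. An
\emph{anchor} for $e$ is a nonempty word $z$ with $\mu(z)=e$ that has at least
two different digits in every active coordinate. To obtain one, concatenate words
of $W_e$ that differ in the active coordinates, and take the $\omega$-th power.
Powers of anchors are anchors. In each active coordinate we have
$1\le[z]_i\le b^{|z|}-2$. This gives the following property.
\begin{enumerate}
\item[$(*)$] If $u\in\oW_e$ ends in the anchor $z$, and $v\in V_e\cap\Z^d$
satisfies $\|v\|\le b^{|u|-|z|}$, then $[u]+v$ is the value of a word in $\oW_e$
of length $|u|$.
\end{enumerate}
Since $V_e$ is rational, $\T_e=(V_e+\Z^d)/\Z^d$ is a compact torus.

\begin{lemma}\label{lem:factor}
Let $z$ be an anchor for $e$, put $B=b^{|z|}$, and let $w\in\oW_e$ satisfy
$0<|w|\le|z|$. There is a nonempty open set $O\subseteq\T_e$ with the following
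property. Let $u$ be a word of length $L|z|$ with $[u]=[z^L]+v$ and $v\in V_e$.
If $1\le k\le L$ and $v/B^k\in O$, then $w$ is a suffix of the first $k|z|$
letters of $u$.
\end{lemma}

\begin{proof}
Put $\xi=\xi_z$. Let $O$ be the image of the vectors
$([w]+\xi+\eta)/b^{|w|}-\xi$, where $\eta\in V_e$ and $0<\xi_i+\eta_i<1$ in every
active coordinate. These vectors lie in $V_e$ by \eqref{eq:xi}. Since
$[z^j]=(B^j-1)\xi$ for all $j$, we have
$([u]+\xi)/B^k\equiv\xi+v/B^k\bmod\Z^d$. So if $v/B^k\in O$ and $j=k|z|-|w|$,
then
\[
([u]+\xi)/b^j\equiv[w]+\xi+\eta\mod b^{|w|}\Z^d .
\]
In a coordinate with $\xi_i<1$, taking integer parts gives
$\lfloor[u]_i/b^j\rfloor\equiv[w]_i\bmod b^{|w|}$, as required. A coordinate with
$\xi_i=1$ is not active, and there all digits of $u$ and $w$ equal $b-1$.
\end{proof}

\begin{lemma}\label{lem:sums}
For $\lambda>0$ and $B\ge2$ there are positive integers $q,C$ with the following
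property. If $\theta_1,\dots,\theta_C\in\T$ satisfy
$\|q\theta_i\|_\T\ge1/(2B)$, then their subset sums meet every closed arc of
length $\lambda$.
\end{lemma}

\begin{proof}
Take $q=\lceil3/\lambda\rceil!$. If $q\theta\ne0$, then $\theta$ has order
greater than $3/\lambda$, possibly infinite. So for some $\kappa$ the points
$\theta,2\theta,\dots,\kappa\theta$ meet every arc of length $\lambda/3$. If
$\kappa$ of the $\theta_i$ lie within $\lambda/(3\kappa)$ of $\theta$, their
partial sums meet every arc of length $\lambda$. Cover the compact set
$\{\theta:\|q\theta\|_\T\ge1/(2B)\}$ by finitely many such neighbourhoods, and
let $C$ be the sum of the corresponding numbers $\kappa$.
\end{proof}

We reduce from the following gap problem.

\begin{theorem}[\cite{BGLR}; see also \cite{ABSS}]\label{thm:cover}
Fix $c_0\ge1$. Given sets $T_0,\dots,T_{m-1}$ with union $U$ and an integer
$n\le m$, it is NP-hard to distinguish the case that $n$ of the sets partition
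$U$ from the case that every cover of $U$ uses more than $c_0n$ sets.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(4) when $A$ is not full]
The problem $\IP_k(A)$ is in NP because $P$ is bounded. Let $e$ be an idempotent
that is not full. Then $V_e\neq0$, since otherwise $\oW_e=W_e$. Surrounding a
word that violates fullness with two anchors gives $w\in\oW_e$ with
$\mu(w)\in eMe\setminus G_e$. By (M2), no word of $W_e$ contains $w$ as a factor.

Choose an anchor $z$ and words $z_1,\dots,z_r\in W_e$ such that the vectors
$\xi_{z_j}-\xi_z$ span $V_e$. After taking powers, all these words have image $e$
and a common length at least $|w|$. The vectors $\delta_j=[z_j]-[z]$ then span
$V_e$. Take $B$ and $O$ from Lemma \ref{lem:factor}. The map
$(\phi_j)\mapsto\sum_j\phi_j\delta_j$ from $\T^r$ to $\T_e$ is onto, so the
preimage of $O$ contains a product of closed arcs of some length $\lambda>0$.
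Take $q,C$ from Lemma \ref{lem:sums}. Put $c_0=3rC$, and fix an integer $\rho$
with $B^\rho\ge2q$. These constants depend only on $A$.

\smallskip\noindent\emph{Step 1: a test for sparse expansions.}
Let $n\ge1$, $K\ge\rho$, $Y=B^{2nK}$ and $L=(2n+1)K+1$. A \emph{test vector} is a
sum $c=\sum_{i<K}B^ic_i$, where $c_i\in\{0,\delta_1,\dots,\delta_r\}$ and at most
$rC$ of the $c_i$ are nonzero. There are polynomially many of them, and
$\|c\|<B^K$. By $(*)$,
\[
E(y)=\prod_c\mu\bigl(\word{[z^L]+yc}_{L|z|}\bigr)
\]
is a program on $\{0,\dots,Y-1\}$. We claim that it has two properties.
\begin{enumerate}
\item[(a)] If $y=\sum_{i<n}B^{k_i}$ with $2iK\le k_i<(2i+1)K$, then $E(y)=e$.
\item[(b)] If $E(y)=e$, then $qy=\sum_{k\in X}d_kB^k$ with $X\subseteq\N$,
$|X|\le c_0n$, and integers $|d_k|\le B$.
\end{enumerate}
In (a), the shifted copies of $c$ do not overlap. So each word in the product is
a concatenation of copies of $z,z_1,\dots,z_r$.

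For (b), call $j\ge1$ \emph{large} if $\|qy/B^j\|_\T\ge1/(2B)$. No
$j>(2n+1)K$ is large. Let $k\in\{K,2K,\dots,(2n+1)K\}$, and suppose that $rC$
indices $0\le i<K$ make $k-i$ large. Split them into $r$ groups of size $C$, and
apply Lemma \ref{lem:sums} to the numbers $y/B^{k-i}$ in each group. This gives a
test vector with $yc/B^k\in O$. By Lemma \ref{lem:factor}, the word defining
$E(y)$ contains $w$, a contradiction. So at most $c_0n$ indices are large.

Let $y_k$ be an integer nearest to $qy/B^k$, and put $d_k=y_k-By_{k+1}$. Then
$qy=\sum_kd_kB^k$ and $|d_k|\le\frac12+B\|qy/B^{k+1}\|_\T$. Hence $|d_k|\le B$,
and $d_k=0$ unless $k+1$ is large. This proves (b).

\smallskip\noindent\emph{Step 2: encoding the sets.}
Take an instance of Theorem \ref{thm:cover} with $U=\{1,\dots,|U|\}$. Let $R$ be
the least integer with $R\ge\rho$ and $B^R>c_0nB+2$. For $u\in U$ put
\[
\sigma_u=2|U|u^2+u,\qquad s_u=3R\sigma_u .
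\]
A nonzero difference $\sigma_u-\sigma_{u'}$ determines $u-u'$ and $u^2-u'^2$, and
hence determines $u$. Put $\Lambda=R+\max_us_u$ and $K=3m\Lambda$. A \emph{slot}
is a number $k=2iK+3j\Lambda$ with $0\le i<n$ and $0\le j<m$; it carries the set
$T(k)=T_j$. Let $Z$ be the set of the distinct numbers $k+s_u$, where $k$ is a
slot and $u\in T(k)$. Put
\[
\alpha=\sum_{j\in Z}B^{-j},\qquad\beta=\sum_{u\in U}B^{-s_u}.
\]
We ask for $0\le y<Y$ with
\begin{equation}\label{eq:system}
E(y)=e,\qquad\|\alpha y-\beta\|_\T\le B^{-\Lambda}.
\end{equation}
By Lemma \ref{lem:encode}, this is an instance of polynomial size of one fixed
problem $\IP_k(A)$.

If $k$ is a slot, then $B^k\alpha$ is congruent modulo $1$ to
$\sum_{u\in T(k)}B^{-s_u}$, up to an error of at most $B^{-3\Lambda}$. Suppose
that $n$ of the sets partition $U$. Choose slots $k_i$ as in (a) that carry these
sets. Then $y=\sum_iB^{k_i}$ satisfies \eqref{eq:system}.

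\smallskip\noindent\emph{Step 3: extracting a cover.}
Suppose that $y$ satisfies \eqref{eq:system}, and write $qy$ as in (b). Say that
$k\in X$ \emph{serves} $u\in U$ if $|j-k-s_u|\le R$ for some $j\in Z$. Suppose
that no $k$ serves $u$, and consider
\[
B^{s_u-\rho}(q\alpha y-q\beta)
=\sum_{k\in X}\sum_{j\in Z}d_kB^{k-j+s_u-\rho}-q\sum_{u'\in U}B^{s_u-s_{u'}-\rho}.
\]
The left side is within $qB^{-\rho-R}$ of an integer. On the right, the term
$u'=u$ equals $-qB^{-\rho}$. The other terms are integers, apart from some whose
absolute values add up to at most $(|X|B+q)B^{-\rho-R}$. Since
$qB^{-\rho}\le\frac12$, we get $qB^R\le|X|B+2q$. This contradicts the choice of
$R$, so every element is served.

Now fix $k\in X$. If $k$ serves $u$ through $j=k'+s_{u'}$, then
$|k'-k|\le\Lambda$, so $k$ determines the slot $k'$. Moreover
$3R(\sigma_u-\sigma_{u'})$ is within $R$ of $k'-k$, so $k$ also determines
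$\sigma_u-\sigma_{u'}$. If this difference is zero, all elements served by $k$
lie in $T(k')$. If it is not zero, $k$ serves only one element. In either case
one set contains everything that $k$ serves. Thus $U$ has a cover by at most
$c_0n$ sets.
\end{proof}

\section{A Barrington-type reduction for full sets}

In this section $A$ is full. We show that the groups $N_e$ can detect whether $y$
is divisible by a given modulus $Q$, without any new integer variable. The reason
is that a suitable multiple of $y$ carries the periodic expansion of $y/Q$ in its
middle digits. We need one more consequence of fullness.

\begin{lemma}\label{lem:compare}
Let $e,f$ be idempotents that are images of nonempty words. If $e\in MfM$ and
$V_e\subseteq V_f$, then $f\in MeM$.
\end{lemma}

\begin{proof}
Let $z,z'$ be anchors for $e,f$, and write $e=\mu(s)f\mu(t)$. Take $B$ and $O$
from Lemma \ref{lem:factor} with $w=z$. There are an integer $c$ and a finite set
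$F\subseteq V_e\cap\Z^d$ such that $F/B^c$ meets every translate of $O$ in
$\T_e$.

For large $n$, let $u=(sz'^nt)^{|z|}$. This word has image $e$ and length $L|z|$
for some $L$, so $v=[u]-[z^L]\in V_e$. Put $k=\lfloor n|z'|/(2|z|)\rfloor$, and
choose $v'\in B^{k-c}F$ with $(v+v')/B^k\in O$. The vector $v'/b^{|s|}$ is
integral, lies in $V_f$, and has norm $O(b^{n|z'|/2})$. By $(*)$ for $f$, adding
$v'$ to $[u]$ replaces the first block $z'^n$ by a word $w\in\oW_f$ and changes
nothing else. By Lemma \ref{lem:factor} and the choice of $k$, the word $w$
contains $z$. Thus $f\mu(w)f\in G_f\cap MeM$, and so $f\in MeM$.
\end{proof}

Fix an idempotent $e$ with $V_e\ne0$; this includes every $e$ for which $N_e$ is
not trivial. Write $G,N,V$ for $G_e,N_e,V_e$. Fix an anchor $z$ and an integer
$q$ as in \eqref{eq:period}. For $w\in\oW_e$ put $\gamma(w)=\mu(zwz)\in G$. The
coset $\gamma(w)N$ depends only on $|w|$ and $[w]\bmod q$.

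The \emph{cross ratio} of four elements $g_{ij}\in G$, $i,j\in\{0,1\}$, is
$g_{00}g_{10}^{-1}g_{11}g_{01}^{-1}$. It equals $e$ if $g_{ij}=a_ia'_j$ with
$a_i,a'_j\in G$. Replacing each $g_{ij}$ by $hg_{ij}h'$ conjugates it by $h$.

\begin{definition}
A \emph{square} consists of words $s,m,t_0,t_1$, with $m$ nonempty and
$|t_0|=|t_1|$, and a vector $\Delta\in\Z^d$, subject to the following condition.
For every $n\ge1$ there are words $w_{ij}\in W_e$ of length $|sm^nt_0|$ with
\[
[w_{ij}]=[sm^nt_j]+i\Delta\qquad(i,j\in\{0,1\}),
\]
and the elements $\mu(w_{ij})$ do not depend on $n$. The cross ratio of the
square is the cross ratio of these elements.
\end{definition}

\begin{lemma}\label{lem:squares}
The group $N'$ generated by the cross ratios of squares contains $N$.
\end{lemma}

\begin{proof}
We may put a word $u\in W_e$ in front of a square and replace $\Delta$ by
$b^{|u|}\Delta$. This conjugates the cross ratio by $\mu(u)$, so $N'$ is normal.

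By Gordan's lemma there is a finite set $\mathcal G\subseteq V\cap\Z^d$ such that
each $v\in V\cap\Z^d$ is a sum of elements of $\mathcal G$ lying in one closed
orthant with $v$. Let $R=|M|^2\max_{\Delta\in\mathcal G}(2\|\Delta\|+1)^d$. Fix a
length $\ell$. Let $X$ be the set of values of the words of length $\ell$ in
$\oW_e$, and write $\gamma(x)$ for $\gamma(\word x_\ell)$. Let
$\Delta\in\mathcal G$. We claim that, for $x,x+\Delta\in X$,
\begin{equation}\label{eq:increment}
\gamma(x+\Delta)\gamma(x)^{-1}N'\quad\text{depends only on }x\bmod b^R .
\end{equation}

Let $x_0\equiv x_1\bmod b^R$ be two distinct such points. Their words have a
common prefix of length $R$. Add $\Delta$ digit by digit, treating $\Delta$ as
the initial carry; all carries have norm at most $\|\Delta\|$. After
$0,1,\dots,R$ digits, record the carry and the images under $\mu$ of the input
and of the output so far. Two of these records agree. Write
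$\word{x_j}_\ell=smt_j$, where $m$ lies between the two positions. Repeating $m$
changes neither the later carries nor the images of the input and the output.
Hence $zs,m,t_0z,t_1z$ and $b^{|z|}\Delta$ form a square whose four elements are
$\gamma(x_j+i\Delta)$. This proves \eqref{eq:increment}.

Put $q'=b^R|G|$. Along a progression $x,x+\Delta,\dots,x+q'\Delta$ in $X$, the
increments \eqref{eq:increment} have period $b^R$. Their product is therefore a
$|G|$-th power, and $\gamma(x+q'\Delta)N'=\gamma(x)N'$. Finally, let $x,x'\in X$
be congruent modulo $q'$. Decompose $(x'-x)/q'$ into elements of $\mathcal G$ as
above. This joins $x$ to $x'$ by such progressions. The path is monotone in every
coordinate, so it stays in $X$. Thus $N'$ satisfies \eqref{eq:period} with
modulus $q'$, and $N\subseteq N'$.
\end{proof}

\begin{lemma}\label{lem:switch}
There is a constant $p_0$ with the following property. Let $Y\ge2$, and let $Q>1$
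be squarefree with all prime factors greater than $p_0$. In time polynomial in
$Q$ and $\log Y$ one can construct programs $E_c$, for $c\in N$, on
$\{0,\dots,Y-1\}$ such that
\[
E_c(y)=\begin{cases}h(y)\,c\,h(y)^{-1}&\text{if }Q\mid y,\\
e&\text{if }Q\nmid y.\end{cases}
\]
Here $h(y)\in N$ does not depend on $c$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:squares} it suffices to treat the cross ratio $c$ of one
square, taken from a fixed finite list, provided that $h(y)$ does not depend on
the square.

For each idempotent $f$ with $V\not\subseteq V_f$, choose an integer linear form
$\phi_f$ that vanishes on $V_f$ but not on $V$. Choose $\delta\in V\cap q\Z^d$
such that all $\phi_f(\delta)$ and all active coordinates of $\delta$ are
nonzero. Let $K$ be least with $b^{(K-1)|z|}\ge Y\|\delta\|$. Take the words
$w_{ij}$ of the square, for a value $n=O(Q)$ chosen below, and put
\[
u_{ij}=z^K\,w_{ij}\,(z^Kw_{00})^{\varphi(Q)-1}\,z^K,\qquad
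\ell=\varphi(Q)\,|z^Kw_{00}| ,
\]
where $\varphi$ is Euler's function. We take $p_0\ge b^{|m|}$, so that $Q$ is
coprime to $b(b^{|m|}-1)$ and $b^\ell\equiv1\bmod Q$. Define
\[
x_{ij}=[u_{ij}]+y\,\frac{b^\ell-1}{Q}\,\delta .
\]
By $(*)$, $x_{ij}$ is the value of a word $v_{ij}\in\oW_e$ of length
$|u_{ij}|=\ell+K|z|$. So $g_{ij}(y)=\gamma(v_{ij})$ is a program with values in
$G$. Let $E_c$ be the cross ratio of these four programs.

\smallskip\noindent\emph{The case $Q\mid y$.}
Only the first and last blocks $z^K$ of $u_{ij}$ change. By $(*)$ they become the
words of value $[z^K]-(y/Q)\delta$ and $[z^K]+(y/Q)\delta$. Hence
$g_{ij}=h\,\mu(w_{ij})\,h'$ with $h,h'\in G$, where
\[
h=\gamma\bigl(\word{[z^K]-(y/Q)\delta}_{K|z|}\bigr).
\]
Since $\delta\equiv0\bmod q$, we have $hN=\gamma(z^K)N=N$. Thus
$E_c(y)=hch^{-1}$ with $h\in N$.

\smallskip\noindent\emph{The case $Q\nmid y$.}
Let $p$ be a prime that divides $Q$ but not $y$. Put $k_0=|z^Ks|$,
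$k_2=k_0+n|m|$ and $D=Q(b^{|m|}-1)$. Rationals with denominator $D$ are $b$-adic
integers, so they have digit expansions. Modulo $b^{k_2}$ we have
\[
x_{ij}\equiv\rho_i:=[z^Ks]+i\,b^{K|z|}\Delta-b^{k_0}\xi_m-y\delta/Q .
\]
Here $\rho_i\in D^{-1}\Z^d$ and $\|\rho_i\|=O(b^{k_0})$. Choose
$k_1=k_0+O(\log Q)$, with $k_1\ge k_0$ and independent of $y$ and $n$, such that
$b^{k_1}>D\|\rho_i\|$. We claim that the expansion of $\rho_i$ has the form
$l_i\pi\pi\pi\cdots$, where $|l_i|=k_1$ and $\pi$ is a word of length
$|m|\varphi(Q)$ that does not depend on $i$. Equivalently,
\begin{equation}\label{eq:tail}
\rho_i=[l_i]-b^{k_1}\xi_\pi .
\end{equation}

We check this one coordinate at a time. In an inactive coordinate $\delta$ and
$\Delta$ vanish, and the expansion is that of $z^Ksmmm\cdots$. In an active
coordinate, the entry $\rho$ of $\rho_i$ has $p$ in its denominator, provided
$p_0$ is large. Write $\rho=a+b^{k_1}\tau$ with an integer $0\le a<b^{k_1}$ and
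$\tau\in D^{-1}\Z$. Then $\tau\notin\Z$ and $-1-1/D<\tau<1/D$, so $-1<\tau<0$.
As $b$ is invertible modulo $D$, the number $\tau$ is determined by
$\rho\bmod\Z$, which does not depend on $i$. Since $D$ divides
$b^{|m|\varphi(Q)}-1$, the claim follows.

Choose $n=O(Q)$ so that $k_2\ge k_1+\omega|\pi|$. Then $v_{ij}$ begins with
$l_i\pi^\omega$. Moreover $x_{1j}-x_{0j}=\rho_1-\rho_0=[l_1]-[l_0]$, so the rest
of the word does not depend on $i$:
\[
v_{ij}=l_i\,\pi^\omega\,r_j .
\]

Let $f=\mu(\pi^\omega)$. Then $e\in MfM$, because $\gamma(v_{00})\in G$. Suppose
that $V\not\subseteq V_f$. For large $p_0$, the number $\phi_f(\rho_0)$ has $p$
in its denominator, and by \eqref{eq:tail} so does $\phi_f(\xi_\pi)$. But by
\eqref{eq:xi} applied to $f$, the rational number $\phi_f(\xi_\pi)$ depends only
on $f$. This is impossible when $p_0$ is large. So $V\subseteq V_f$, and Lemma
\ref{lem:compare} gives $f=aea'$ for some $a,a'\in M$. Consequently
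\[
g_{ij}=\bigl(e\mu(l_i)ae\bigr)\bigl(ea'\mu(r_j)e\bigr).
\]
Both factors are units of the finite monoid $eMe$, because their product is.
Hence $E_c(y)=e$.
\end{proof}

Consider now a 3-CNF formula with at most $n$ variables and at most $n$ clauses.
Take one $p_0$ that works for all idempotents, let $p_1,\dots,p_n$ be the first
$n$ primes greater than $p_0$, and put $Y=p_1\cdots p_n$. An integer $y$ defines
the assignment in which variable $i$ is true if and only if $p_i\mid y$. Every
assignment arises from some $0\le y<Y$.

\begin{proof}[Proof of Theorem \ref{thm:main}(4) when $A$ is full]
Suppose that $N=N_e$ is not solvable. Then some quotient $\bar N$ of $N$ has a
nonabelian minimal normal subgroup $H$, and $H=[H,H]$. Call a map $H\to H$ a
\emph{polynomial} if it is a product of constants from $H$ and of
$\bar N$-conjugates of the variable. Polynomials form a finite group under
pointwise multiplication.

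For $X\subseteq H\setminus\{1\}$, let $I_X$ be the group of values $f(1)$ of the
polynomials $f$ that equal $1$ on $X$. The conjugates of any $x\ne1$ generate
$H$, so $I_{\{x\}}=H$. Taking commutators gives
$I_{X\cup X'}\supseteq[I_X,I_{X'}]$. Hence $I_{H\setminus\{1\}}=H$. Apply these
polynomials to the program $E_c$ of Lemma \ref{lem:switch}, with $Q=p_i$ and with
$c$ mapping to an element of $H\setminus\{1\}$. For each $t\in H$ we obtain a
program whose image in $\bar N$ is $t$ if $p_i\nmid y$ and $1$ otherwise.

Say that a Boolean function $\psi(y)$ is \emph{computed} if for every $t\in H$ we
have a program with image $t^{\psi(y)}$. The negation of $\psi$ is computed by
$t(t^{\psi})^{-1}$. For a conjunction, write $t$ as a product of commutators and
use $[t_1^{\psi},t_2^{\psi'}]=[t_1,t_2]^{\psi\psi'}$. Each step multiplies the
size by at most a constant. The given formula can be written with depth
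$O(\log n)$, so it is computed by programs of polynomial size. Lemma
\ref{lem:encode} completes the reduction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
By part (4) we may assume that every $N_e$ is solvable. Say that $N=N_e$
\emph{counts modulo} a prime $p$ if it has a normal subgroup $K$ and an element
$c$ of order $p$ modulo $K$ with the following property. For all $Q,Y$ as in
Lemma \ref{lem:switch}, and within the same time bound, we can construct a
program whose value lies in $cK$ if $Q\mid y$ and in $K$ otherwise.

If $N$ is not trivial, it has a normal subgroup $K$ of some prime index $p$.
Conjugation is trivial on $N/K$, so $N$ counts modulo $p$. Suppose that $N$ is
not a $p$-group. We show that it also counts modulo a second prime.

Let $N_1$ be the smallest normal subgroup for which $N/N_1$ is a $p$-group. It is
nontrivial and solvable. So for some prime $p'$, the subgroup $N_2$ generated by
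the commutators and $p'$-th powers of $N_1$ is proper. It is normal in $N$, and
minimality of $N_1$ gives $p'\neq p$. The group $N/N_1$ acts by conjugation on
the $\F_{p'}$-vector space $N_1/N_2$. If the action is trivial, use $E_c$ with
$c\in N_1\setminus N_2$ and $K=N_2$.

Otherwise choose $c=gc_0g^{-1}c_0^{-1}\notin N_2$ with $g\in N$ and $c_0\in N_1$.
The sum of the translates of $c$ by all elements of $N/N_1$ is zero in
$N_1/N_2$. Let $g_1,\dots,g_t$ be coset representatives for $N_1$ in $N$, and put
\[
E=\prod_{i=1}^tE_{g_i}\,c\,E_{g_i}^{-1}.
\]
If $Q\mid y$, the elements $h(y)g_ih(y)^{-1}$ are again coset representatives, so
$E(y)\in N_2$. If $Q\nmid y$, then $E(y)=c^t$. This element has order $p'$ modulo
$N_2$, because $t$ is a power of $p$. So the program $c^tE^{-1}$ shows that $N$
counts modulo $p'$.

Since $\nu(A)$ has two distinct prime factors, we can therefore count modulo two
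distinct primes $p,p'$, using one or two of the groups $N_e$. Let $p^a$ and
$p'^{a'}$ be their smallest powers greater than $\sqrt n$. The number $v$ of
violated clauses is at most $n$, so $v=0$ if and only if both powers divide $v$.
Modulo $p$,
\begin{equation}\label{eq:bbr}
\sum_{j<p^a}(-1)^j\binom vj\equiv
\begin{cases}1&\text{if }p^a\mid v,\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, the left side is the coefficient of $X^{p^a-1}$ in $(1-X)^{v-1}$, and
$(1-X)^{p^a}=1$ in $\F_p[X]/(X^{p^a})$.

Now $\binom vj$ is an elementary symmetric polynomial in the indicators of the
violated clauses. So \eqref{eq:bbr} is a multilinear polynomial of degree
$O(\sqrt n)$ in the Boolean variables, and it can be expanded in time
$n^{O(\sqrt n)}$. The monomial with index set $I\ne\emptyset$ is the indicator of
$Q_I\mid y$, where $Q_I=\prod_{i\in I}p_i\le n^{O(\sqrt n)}$. Multiply the
programs for the moduli $Q_I$, each raised to its coefficient reduced modulo $p$,
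using the constant $c$ for $I=\emptyset$. The product lies in $cK$ exactly when
$p^a\mid v$. Do the same for $p'$. Both programs are built in time
$2^{O(\sqrt n\log n)}$, and Lemma \ref{lem:encode} applies.
\end{proof}

Given Lemma \ref{lem:switch}, the last two proofs follow known patterns. The
encoding by primes goes back to Stockmeyer and Meyer \cite{SM}, the interpolation
by group polynomials to Maurer and Rhodes \cite{MR}, and the commutator
construction to Barrington \cite{Barrington}. The use of two prime powers near
$\sqrt n$ is due to Barrington, Beigel and Rudich \cite{BBR}.

The closest earlier classification is that of Idziak, Kawa{\l}ek, Krzaczkowski
and Wei{\ss} \cite{IKKW}. It concerns programs over finite groups with free
Boolean inputs, derives lower bounds of this type, and assumes the Constant
Degree Hypothesis as well as rETH. In that setting all nilpotent groups are
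tractable \cite{GR}. Here $\Z/6\Z$ can already be hard, because divisibility by
$Q_I$ supplies a long conjunction.

\section{Concluding Remarks}
The criterion of Theorem \ref{thm:main} can be checked from an automaton for $A$.
Statements about lengths, values and images of words can be written in B\"uchi
arithmetic, which is decidable \cite{BHMV}. So one can compute $V_e$, by
repeatedly searching for a difference outside the current span, and then decide
fullness. When $A$ is full, the modulus $q'$ from Lemma \ref{lem:squares} may be
used in \eqref{eq:period}, which makes $N_e$ computable. Indeed, in the proof of
Lemma \ref{lem:switch} the vectors $x_{ij}$ are constant modulo $q$. So
$E_c(0)=c$ and $E_c(1)=e$ agree modulo $N$, and $N'=N$.

Our algorithms use the boundedness of $P$. Without it, the powers of $2$ already
lead to the question whether a given residue is a power of $2$ modulo a given
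integer. Our lower bounds use both $A$ and its complement, and we do not classify
the problems in which only $A$ may appear. We also leave open whether the
algorithm of Theorem \ref{thm:modp} can be made deterministic, and whether
constraints on binary digit sums modulo $6$ are NP-hard in some fixed dimension.

\end{document}
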